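\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}

\title{Dynamic Range and the Total Number of Bits in Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the total number of bits that must be read from
linear measurements to find the support of every $k$-sparse signal in
$\R^n$ whose nonzero magnitudes lie in $[1,2^\ell]$. The matrix is
arbitrary but fixed, the measurements are noiseless, and each one is
quantized separately into intervals, as in fixed-point, floating-point
and sign quantization. We assume that $k$ is large and
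$k^3\le n\le 2^k$. For $\ell\gg\log n$, the optimal total is shown to be
$(2+o(1))k\ell$ when the allowed number of measurements is between
$(2+\epsilon)k$ and $o(k\log n)$. It is $(1+o(1))k\ell$ when that number
is between $\omega(k\log n)$ and $o(k^2\log n/\log k)$. With no limit on
the number of measurements, we determine the optimum for every $\ell$
within a factor $O(\log k)$. For $n$ polynomial in $k$ it is
$\Theta(k\min\{\ell+\log k,k\})$. Finally, for
$\log n\log\log n\ll\ell\ll k^{2/3}$ we find the second-order term: the
optimum exceeds $k\ell$ by $k\sqrt{\ell\log n}$, up to a factor
$O(\sqrt{\log\ell})$.
\end{abstract}

\section{Introduction}

In compressed sensing, a $k$-sparse vector $x\in\R^n$ is to be recovered
from $y=Ax$, where $A$ has $m\ll n$ rows. Convex programming succeeds
with $m=O(k\log(n/k))$ \cite{CRT,Donoho}, and Vandermonde matrices with
syndrome decoding reach $m=2k$ \cite{AT}.

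Ardestanizadeh, Cheraghchi and Shokrollahi \cite{ACS} argued that a
scheme should also be judged by the total number of bits it reads from
$y$. They considered signals of dynamic range $2^\ell$ and required the
support to be found exactly. They gave the bound
$O(k\ell+k^2\log(n/k))$ for Vandermonde matrices, and the bound
$O(m(\ell+\log m))$ under a restricted isometry property. The optimal
total was left undetermined.

Counting does not settle this question. A support is described by
$k\log n$ bits whatever the value of $\ell$. The term $k\ell$ is natural
for fixed-point numbers, but floating-point numbers cover a range
$2^\ell$ with an exponent of only $\log\ell$ bits. One might therefore
hope to remove this term by a better number format together with a
suitable matrix.

Earlier work treats special cases; see \cite{BJKS} for a survey of
quantized compressed sensing. Bakshi et al.\ \cite{SHOFA} use $O(k)$
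measurements of low precision, with a guarantee for each fixed signal
rather than for all signals. For sign measurements and unbounded dynamic
range, Acharya et al.\ \cite{ABK} show that recovering all supports takes
between $\Omega(k^2\log n/\log k)$ and $O(k^2\log n)$ measurements. For
sign measurements and bounded dynamic range, Bansal et al.\ \cite{BBCS}
prove nearly tight bounds for Gaussian matrices. We know of no earlier
lower bound of order $k\ell$ for support recovery that allows an
arbitrary matrix and arbitrary thresholds.

The main result of this paper is such a bound, with the exact leading
constant. Let $R:=2^\ell$, and let $\X$ be the set of vectors in $\R^n$
with at most $k$ nonzero entries, all of magnitude in $[1,R]$. A
\emph{threshold quantizer} partitions $\R$ into $U\ge2$ intervals, called
cells, and reports the cell of its input at a cost of $\log U$ bits. For
such quantizers, with $k^3\le n\le2^k$ and $\ell\gg\log n$, we find three
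regimes. As more measurements are allowed, starting from $(2+\epsilon)k$,
the optimal total is first about $2k\ell$, then about $k\ell$, and finally
independent of $\ell$. The first change occurs around $k\log n$
measurements, and the second between $k^2\log n/\log k$ and $k^2\log n$.

Two consequences follow. Before the second change, the support alone
costs as many bits as the support together with all the amplitudes, to
first order. Also, a scheme with $O(k)$ measurements reads at least about
twice as many bits as necessary.

Section~\ref{range} explains how dynamic range hides a coefficient.
Section~\ref{definition} defines the problem and states the results.
Sections~\ref{upper} and~\ref{lower} prove the upper and lower bounds, and
Section~\ref{general} treats more general quantizers. Logarithms are to
base $2$.

\section{The Importance of Dynamic Range}\label{range}

With enough measurements, the dynamic range costs nothing. The following
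example is known. It combines list-disjunct matrices from group testing
\cite{Cher,INR} with weights that prevent cancellation, as in \cite{MMP}.

\begin{example}\label{tests}
Let $1\le r\le k$. Draw a binary matrix with $\lceil32(k^2/r)\ln n\rceil$
rows, whose entries equal $1$ independently with probability $1/(2k)$.
Take disjoint sets $S,S'$ of columns with $|S|\le k$ and $|S'|=r$. A
given row misses $S$ and meets $S'$ with probability at least $r/(8k)$.
Hence no row does so with probability at most $n^{-4k}$. There are at
most $n^{3k}$ pairs, so with high probability every pair has such a row.

Now multiply column $j$ by $(2R+1)^j$. For $x\in\X$, the last nonzero
term of a measurement is at least twice the sum of the magnitudes of the
others. So the measurement is $0$ if its row misses the support, and has
magnitude at least $1$ otherwise. Three cells distinguish these cases.
Discard every column that meets a row with outcome $0$. What remains is a
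superset of the support with fewer than $r$ extra elements. For $r=1$ we
obtain the support from $O(k^2\log n)$ bits, for any $\ell$.
\end{example}

With fewer measurements, a small coefficient can hide behind large ones.
Write $a_i$ for the $i$th row of $A$, and for a set $E$ of columns put
\[
\sigma_i(E):=\max_{j\in E}|a_{ij}|.
\]
We say that $E$ \emph{masks} a column $j\notin E$ if
$|a_{ij}|\le\sigma_i(E)$ for all $i$. It masks a set if it masks each of
its elements.

\begin{prop}\label{cross}
Suppose that measurement $i$ has a threshold quantizer with $U_i$ cells.
Let $z\in\R^n$ satisfy $|a_i\cdot z|\le\epsilon_i\sigma_i(E)$ for all
$i$, where $\epsilon_i\ge0$ and
\[
\textstyle\sum_i(U_i-1)\epsilon_i<R/2.
\]
Fix the entries of $x$ outside $E$ arbitrarily. Then its entries in $E$
can be chosen in $[R/4,3R/4]$ so that $x$ and $x+z$ have the same
quantized measurements.
\end{prop}

\begin{IEEEproof}
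Choose these entries independently and uniformly. If $\sigma_i(E)=0$,
then $a_i\cdot z=0$. Otherwise $a_i\cdot x$ has density at most
$2/(R\sigma_i(E))$. Output $i$ changes only if one of $U_i-1$ boundary
points lies in the closed segment from $a_i\cdot x$ to
$a_i\cdot(x+z)$. This has probability at most $2(U_i-1)\epsilon_i/R$,
and these probabilities sum to less than $1$.
\end{IEEEproof}

Suppose that $\ell\ge2$ and that a column $j$ is masked by fewer than $k$
others. Taking $z$ to be the unit vector $e_j$, we see that support
recovery requires $\sum_iU_i\ge R/2$. So \emph{one} measurement needs
$\ell-\log(2m)$ bits, wherever its thresholds are placed. Our main task is
to show that this price is paid about $k$ or $2k$ times.

\section{Problem Definition and Main Results}\label{definition}

\begin{defn}
A \emph{scheme} consists of a real $m\times n$ matrix and $m$ threshold
quantizers, such that the quantized measurements determine the support of
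every $x\in\X$. Its \emph{cost} is $B:=\sum_i\log U_i$, where $U_i$ is
the number of cells of the $i$th quantizer. We write $B^*_m$ for the least
cost of a scheme with at most $m$ measurements, and $B^*$ for the least
cost of any scheme.
\end{defn}

The quantizers may differ from row to row, and a complex measurement
counts as two real ones. Unlike \cite{ACS}, we fix the scale of the
signal. Only the bits of the outcomes are counted; the matrix entries and
the decoder are unrestricted.

From now on $\ell\ge1$ is an integer, $k$ is sufficiently large, and
\begin{equation}\label{standing}
k^3\le n\le2^k,\qquad M:=\frac{k^2\log n}{\log k}.
\end{equation}
The first theorem relates the number of measurements to the number of
bits. Its last part restates Example~\ref{tests}.

\begin{thm}\label{regimes}
Assume \eqref{standing}, fix $\epsilon>0$, and let $k\to\infty$ and
$\ell/\log n\to\infty$.
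\begin{enumerate}
\item If $m\ge(2+\epsilon)k$ and $m=o(k\log n)$, then
$B^*_m=(2+o(1))k\ell$.
\item If $m=\omega(k\log n)$ and $m=o(M)$, then $B^*_m=(1+o(1))k\ell$.
\item If $m\ge32k^2\log n$, then $B^*_m=O(k^2\log n)$.
\end{enumerate}
\end{thm}

The second theorem covers every dynamic range.

\begin{thm}\label{order}
Assume \eqref{standing}. For every $\ell\ge1$,
\begin{align*}
B^*&=\Omega\big(\min\{k(\ell+\log n),\,M\}\big),\\
B^*&=O\big(\min\{k(\ell+\log n),\,k^2\log n\}\big).
\end{align*}
If also $n\le k^{O(1)}$, then $B^*=\Theta(k\min\{\ell+\log k,k\})$.
\end{thm}

A signal in $\X$ can be described to unit accuracy with
$k\ell+O(k\log n)$ bits. The third theorem gives a range in which even
the support needs more. The excess is close to the geometric mean of
$k\ell$ and $k\log n$.

\begin{thm}\label{root}
There is an absolute constant $K$ such that, if \eqref{standing} holds
and $K\log n\log\log n\le\ell\le k^{2/3}/K$, then
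\[
\Omega\Big(k\sqrt{\tfrac{\ell\log n}{\log\ell}}\Big)\le B^*-k\ell\le
O\big(k\sqrt{\ell\log n}\big).
\]
\end{thm}

\begin{remark}
The schemes for parts 1 and 2 of Theorem~\ref{regimes} and for
Theorem~\ref{root} also find every entry of $x$ within $1/3$. Their
matrices are chosen at random. The scheme for part 1 is decoded by
exhaustive search, and all the others in polynomial time. The factor
$\log k$ left open in Theorem~\ref{order} is the same as the classical
gap for nonadaptive group testing \cite{DR,Furedi}.
\end{remark}

\section{Proof of the Upper Bounds}\label{upper}

We first confine the support with many coarse measurements, and then use
a few precise ones. This division of work is the superset technique of
\cite{FGM}. The precise measurements come from a standard net argument.

\begin{lem}\label{fine}
For $1\le d\le s\le n$ there are an $(s+d)\times n$ matrix $H$ with
entries in $[-1,1]$ and an integer $1/\eta\le n^{O(s/d)}$ such that
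$\|Hz\|_\infty\ge\eta\|z\|_\infty$ for all $s$-sparse $z$. The entries of
$H$ are multiples of $\eta/s$.
\end{lem}

\begin{IEEEproof}
Let $1/\eta:=\lceil3(18sn)^{s/d}\rceil$, and draw the entries uniformly
from $[-1,1]$. Consider the $s$-sparse vectors $z$ with $\|z\|_\infty=1$
whose entries are multiples of $\eta/s$. There are at most
$(3sn/\eta)^s$ of them, and each has $\|Hz\|_\infty\le3\eta$ with
probability at most $(3\eta)^{s+d}$. The product of these bounds is at
most $2^{-s}$, so we can fix $H$ for which this never happens. Passing to
an arbitrary $s$-sparse $z$ with $\|z\|_\infty=1$ loses at most $\eta$.
Rounding $H$ loses at most another $\eta$.
\end{IEEEproof}

For $x\in\X$ the entries of $Hx$ lie in $[-kR,kR]$. Cut this range into
intervals of length $\eta/3$, at a cost of $\ell+O((s/d)\log n)$ bits per
row. Suppose that $\hat x-x$ is $s$-sparse and that $H\hat x$ lies in the
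same closed intervals as $Hx$. Then $\|\hat x-x\|_\infty\le1/3$, and the
support of $x$ is $\{j:|\hat x_j|>1/2\}$.

For part 1 of Theorem~\ref{regimes}, take $s=2k$ and
$d=\lceil k/\lambda\rceil$, where $\lambda:=\min\{k,\sqrt{\ell/\log n}\}$.
Any consistent $\hat x\in\X$ will do, and the cost is
$(2k+d)(\ell+O(\lambda\log n))=(2+o(1))k\ell$.

Next, combine Example~\ref{tests} with Lemma~\ref{fine} for $s=k+r$ and
$d=r$. A consistent $\hat x$ supported on the superset is found by linear
programming. This scheme has $O((k^2/r)\log n)$ measurements, and
\begin{equation}\label{up}
B\le k\ell+2r\ell+O\big((k^2/r)\log n\big).
\end{equation}
Taking $r=\lceil k/\lambda\rceil$ with $\lambda\to\infty$ slowly enough
gives part 2 of Theorem~\ref{regimes}. Taking
$r=\lceil k\sqrt{(\log n)/\ell}\,\rceil$ gives the upper bound of
Theorem~\ref{root}. For Theorem~\ref{order}, use either \eqref{up} with
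$r=k$ or Example~\ref{tests} with $r=1$. If $n\le k^{O(1)}$, the binary
matrix in the latter can be replaced by the $k$-disjunct matrix of Kautz
and Singleton \cite{KS}. It has the same property and only
$O(k^2(\log n/\log k)^2)=O(k^2)$ rows.

\section{Proof of the Lower Bounds}\label{lower}

Fix a scheme with $m$ measurements and cost $B$. Each measurement costs at
least one bit, and different supports give different outputs. Therefore
\begin{equation}\label{trivial}
B\ge m,\qquad B\ge\log\tbinom nk\ge\tfrac23k\log n.
\end{equation}
The proof has three steps. First we show that masks force a large cost.
Next we show that every matrix with few rows has many masks. Finally we
choose the parameters.

{\it Step~1: } The following lemma uses the pigeonhole principle to find
an integer vector whose measurements are all small. Masks then turn this
vector into a change of support that the scheme cannot see.

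\begin{lem}\label{key}
Let $C$ and $D$ be disjoint sets of columns, with $C$ nonempty, such that
$C$ masks $D$. Suppose that each column of $C$ is masked by some set of at
most $h$ columns, and that
\[
|C|+\max\{h,\lceil|D|/2\rceil\}\le k.
\]
Then, with $T:=C\cup D$,
\[
B\ge m+|T|\big(\ell-\log(16mk)\big).
\]
\end{lem}

\begin{IEEEproof}
Put $\sigma_i:=\sigma_i(T)=\sigma_i(C)$ and $Z:=\lfloor R/(8m|T|)\rfloor$.
As $v$ ranges over $\{0,\dots,Z\}^T$, the number $a_i\cdot v$ stays in an
interval of length $|T|Z\sigma_i$. Cut this interval into
$\lfloor U_i/2\rfloor$ equal parts. There are at most $2^{B-m}$ ways to
choose one part for each row.

Suppose that $(Z+1)^{|T|}>2^{B-m}$. Then two vectors $v$ fall in the same
parts. Their difference $z$ is a nonzero integer vector supported on $T$,
with $\|z\|_\infty\le Z$ and
\[
|a_i\cdot z|\le\epsilon_i\sigma_i,\qquad\epsilon_i:=\frac{2|T|Z}{U_i-1}.
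\]
In particular $1\le Z\le R/8$. We define disjoint sets $E,F_1,F_2$ in one
of two ways.
\begin{itemize}
\item If $z$ does not vanish on $D$, let $E:=C$. Split the support of $z$
in $D$ into $F_1$ and $F_2$, each of size at most $\lceil|D|/2\rceil$.
\item Otherwise, pick $j\in C$ with $z_j\ne0$. Let $E$ be the union of
$C\setminus\{j\}$ and a mask of $j$ of size at most $h$. Let
$F_1:=\emptyset$ and $F_2:=\{j\}$.
\end{itemize}
In both cases $\sigma_i(E)\ge\sigma_i$ for all $i$, and $z$ is supported
on $E\cup F_1\cup F_2$. The sets $E\cup F_1$ and $E\cup F_2$ are distinct
and have size at most $k$.

Set $x_j:=-z_j$ on $F_1$, and $x_j:=0$ outside $E\cup F_1$. Since
$\sum_i(U_i-1)\epsilon_i\le R/4$, Proposition~\ref{cross} supplies entries
on $E$ for which $x$ and $x+z$ have the same output. The entries of both
vectors on $E$ lie in $[R/8,7R/8]\subseteq[1,R]$. Their other nonzero
entries are integers of magnitude at most $Z$. So both belong to $\X$,
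and their supports are $E\cup F_1$ and $E\cup F_2$. This is a
contradiction.

Hence $2^{B-m}\ge(Z+1)^{|T|}$. The lemma follows because $|T|\le2k$.
\end{IEEEproof}

The set $D$ is shared between two signals, so only half of it counts
against the sparsity. This is the source of both the constant $2$ and the
square root term.

{\it Step~2: } In each row, order the columns by $|a_{ij}|$, breaking ties
arbitrarily. If every row has an element of $C$ above $j$, then $C$ masks
$j$. The next two lemmas concern any $m$ linear orders on $N$ columns.

For $d=1$, the first lemma is essentially Kierstead's lower bound on order
dimension \cite{Kierstead}, a relative of the own-subset argument for
cover-free families \cite{Furedi}. We need a version that masks many
columns at once.

\begin{lem}\label{joint}
Let $g,d,p,t$ be positive integers, where $t$ is a power of two,
$p\le\min\{d,m\}$, $g+d\le N$, and
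\begin{equation}\label{cond}
(3m/p)^{tp}\,(d^2/N)^{\lceil p/2\rceil}\le1/4.
\end{equation}
Then at least half of all sets $D_0$ of $d$ columns have a subset $D$ with
$|D|\ge d-(p-1)\log(2t)$ that is masked by a set $C$ with
\[
|C|\le g+\frac{16md}{gt}+8d\log(2t).
\]
\end{lem}

\begin{IEEEproof}
The \emph{owner} of a row is the highest element of $D_0$ in that row. For
$u\le t$, a set $I$ of $up$ rows is \emph{balanced} for $D_0$ if $p$
elements of $D_0$ each own exactly $u$ of its rows. Say that $D_0$ is
\emph{stuck} at such an $I$ if no set of at most $p$ columns outside $D_0$
has an element above the owner in at least $|I|/4$ rows of $I$.

Suppose that $D_0$ and $D_0'$ are stuck at the same $I$. In each row of
$I$, consider the highest element of $D_0\cup D_0'$. If it lies in
$D_0'\setminus D_0$, it is one of the $p$ owners for $D_0'$. As $D_0$ is
stuck, this happens in fewer than $|I|/4$ rows. The same holds with the
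two sets exchanged. So in more than $up/2$ rows the highest element lies
in $D_0\cap D_0'$, which gives $|D_0\cap D_0'|>p/2$.

A random set of $d$ columns meets a given one in at least
$\lceil p/2\rceil$ elements with probability at most
$(d^2/N)^{\lceil p/2\rceil}$. There are at most $(3m/p)^{tp}$ sets of at
most $tp$ rows. By \eqref{cond}, at most a quarter of all $D_0$ are stuck
anywhere.

Next, choose disjoint random sets $D_0$ and $S$ of sizes $d$ and $g$. The
expected number of rows in which the highest element of $D_0\cup S$ lies
in $D_0$ is $md/(g+d)$. By Markov's inequality, at least three quarters of
all $D_0$ admit an $S$ with at most $4md/g$ such rows. Thus at least half
of all $D_0$ admit such an $S$ and are never stuck. Fix one of them.

Start with $C:=S$. Call a row \emph{open} if the highest element of
$D_0\cup C$ in it is not in $C$. Run the following stage for
$u=t,t/2,\dots,1$. While at least $p$ elements of $D_0$ each own at least
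$u$ open rows, form a balanced set of open rows. Add at most $p$ columns
outside $D_0$ to $C$, closing at least $up/4$ rows. When fewer than $p$
such elements remain, add these elements to $C$, which closes all their
rows.

At the end no row is open, so $C$ masks $D:=D_0\setminus C$. Each of the
$\log(2t)$ stages moves at most $p-1$ elements of $D_0$ into $C$. The
first stage adds at most $(4/t)(4md/g)$ outside columns. Each later stage
starts with at most $2ud$ open rows, so it adds at most $8d$ outside
columns. These bounds give the lemma.
\end{IEEEproof}

\begin{cor}\label{single}
If $m\le M$, there is a set $\G$ of at least $n/2$ columns, each of which
is masked by at most
\[
h:=\big\lfloor24k\sqrt{m/M}+10\log k\big\rfloor
\]
columns.
\end{cor}

\begin{IEEEproof}
By \eqref{standing}, $M\le k^3$ and $M\le3n/k$. So $3m\le n/4$, and we can
let $t$ be the largest power of two with $(3m)^t\le n/4$. Then
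$\log n/(9\log k)\le t\le k$. Apply Lemma~\ref{joint} with $d=p=1$ and
$g=\lceil4\sqrt{m/t}\,\rceil$. The masks have size at most
$8\sqrt{m/t}+1+8\log(2k)$, and hence at most $h$.
\end{IEEEproof}

When $m=o(k\log n)$, a set of $o(k)$ columns can mask far more than $2k$
others.

\begin{lem}\label{many}
Let $g$ be an integer with $g^3\ge64m$ and $N2^{-36m/g}\ge2g$. Then some
set of at most $13g$ columns masks at least $N2^{-36m/g}-g$ columns.
\end{lem}

\begin{IEEEproof}
We maintain disjoint sets $C,P$ of columns and a set $W$ of rows. In each
row outside $W$, every element of $P$ will lie below an element of $C$.
Initially $C$ is empty, while $P$ and $W$ contain all columns and all rows.

While $\mu:=|W|>g$, put $\gamma:=\lceil g\sqrt{\mu/m}\,\rceil$, so that
$8\le\gamma\le g$. Choose a random $S\subset P$ of size $\gamma$ and a
random $j\in P\setminus S$. On average, $j$ lies above all of $S$ in
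$\mu/(\gamma+1)$ rows of $W$. Hence, for some $S$, at least half the
columns of $P\setminus S$ do so in at most $w:=2\mu/\gamma\le\mu/4$ rows
of $W$. Provided $|P|\ge2g$, these are at least $|P|/4$ columns.

A random $W'\subset W$ of size $\lceil\mu/2\rceil$ contains any given set
of at most $w$ rows with probability at least $4^{-w}$. So for some $W'$,
at least $4^{-w-1}|P|$ columns of $P\setminus S$ lie below an element of
$S$ in every row of $W\setminus W'$. Make these columns the new $P$,
replace $W$ by $W'$, and add $S$ to $C$.

Since $\sqrt{\mu m}\ge g$, we have $4^{-w-1}\ge2^{-6\sqrt{\mu m}/g}$. Each
round multiplies $\mu$ by at most $2/3$, so the values $\sqrt{\mu/m}$ sum
to at most $6$. Thus $|P|\ge N2^{-36m/g}\ge2g$ throughout, and
$|C|\le12g$. At most $g$ rows finally remain in $W$. Move the highest
element of $P$ in each of these rows to $C$. Then $C$ masks the rest of
$P$.
\end{IEEEproof}

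{\it Step~3: } If $m\le M$, then $\log(16mk)\le5\log k$. If moreover
$m\le10^{-4}M$, then $h\le k/2$. In that case Lemma~\ref{key}, with
$D=\emptyset$ and any $C\subset\G$ of size $k-h$, gives
\begin{equation}\label{basic}
B\ge m+(k-h)(\ell-5\log k).
\end{equation}

{\it Proof of Theorem~\ref{order}.} If $m>10^{-4}M$, then $B=\Omega(M)$ by
\eqref{trivial}. Otherwise \eqref{basic} and \eqref{trivial} give
$k\ell/2\le B+\frac52k\log k=O(B)$ and $k\log n=O(B)$.

{\it Proof of Theorem~\ref{regimes}.} In parts 1 and 2 we have $m=o(M)$,
so $h=o(k)$. Part 2 follows from \eqref{basic}. For part 1, fix a small
$\alpha>0$ and apply Lemma~\ref{many} to the columns in $\G$ with
$g=\lceil\alpha k\rceil$. Its hypotheses hold because $m=o(k^2)$ and
$2^{36m/g}=n^{o(1)}$. We obtain $C\subset\G$ of size at most $14\alpha k$
that masks more than $2k$ columns. Let $D$ consist of $2(k-|C|)$ of them.
Lemma~\ref{key} gives $B\ge(2-14\alpha)k(\ell-5\log k)$, and $\alpha$ was
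arbitrary.

{\it Proof of Theorem~\ref{root}.} Put
\[
L:=\frac{\log n}{\log\ell},\qquad\Delta:=k\sqrt{\ell L},\qquad
\delta:=10^{-5}.
\]
We take $K$ large in terms of $\delta$, and then $k$ large. The
assumptions on $\ell$ give $1\le L\le\ell$ and
\begin{gather}
\Delta\ge K^{3/2}\ell^2,\qquad\Delta\ge\sqrt{K/3}\;k\log n,\label{f1}\\
\Delta/\ell\le k/(\sqrt K\log\log n).\label{f2}
\end{gather}
We must show that $B\ge k\ell+\Omega(\Delta)$. If $m>10^{-4}M$, this
follows from $B\ge m$, since $k\ell+\Delta\le2k^{5/3}$. Assume therefore
that $m\le10^{-4}M$. Note that $h\le24\sqrt m+10\log k$.

Suppose first that $m\ge\delta\Delta$. By \eqref{basic},
\[
B\ge k\ell+m-24\ell\sqrt m-15k\log k.
\]
By \eqref{f1}, each subtracted term is at most $m/4$. Hence
$B\ge k\ell+\delta\Delta/2$.

Now suppose that $m<\delta\Delta$. We apply Lemma~\ref{joint} to the
$N\ge n/2$ columns in $\G$, adding arbitrary orders so that there are
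$m_0:=\lceil\delta\Delta\rceil$ in all. Let $t$ be the largest power of
two not exceeding $\max\{1,L/20\}$, so that $t\ge L/40$. Put
\[
g:=\Big\lceil\frac k4\Big\rceil,\qquad
d:=\Big\lceil\frac\Delta\ell\Big\rceil,\qquad
p:=\Big\lceil\frac d{2\log(2t)}\Big\rceil.
\]
Then $p\le d\le\min\{k,m_0\}$ and $3m_0/p\le\ell\log(2t)$. For
\eqref{cond} it is thus enough that
\[
(\ell\log(2t))^{2t}\,d^2/N\le1/16.
\]
If $t=1$, then $L<40$ and $d^2\le4k^2L/\ell$, so the left side is at most
$320\ell k^2/n=o(1)$. If $t\ge2$, it is at most
$\ell^{4t}\cdot2k^2/n\le2n^{1/5-1/3}=o(1)$.

The lemma gives $D\subset\G$ with $|D|\ge d/2$, masked by some
$C\subset\G$. Using $m_0\le2\delta\Delta$, $d\le2\Delta/\ell$ and
\eqref{f2}, we get
\[
|C|\le\frac k4+1+10240\,\delta k+\frac{32k}{\sqrt K}\le\frac k2.
\]
Let $r:=\lfloor d/4\rfloor\ge\Delta/(8\ell)$. Shrink $D$ to $2r$ elements,
and enlarge $C$ inside $\G\setminus D$ to $k-r$ elements. By \eqref{f1} we
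have $\sqrt\Delta\le K^{-3/4}\Delta/\ell$, and also
$\Delta/\ell\ge k^{2/3}$. Hence $h\le24\sqrt\Delta+10\log k\le r$, and
Lemma~\ref{key} applies with $|T|=k+r$. It yields
\[
B\ge(k+r)(\ell-5\log k)\ge k\ell+\Delta/8-10k\log k.
\]
By \eqref{f1} this is at least $k\ell+\Delta/16$, which completes the
proof.

\section{A Bound for General Quantizers}\label{general}

A threshold quantizer cannot report a low-order digit without the digits
above it. To allow this, call a quantizer \emph{periodic} if it reduces
its input modulo some $\Pi>0$ and reports which of $U\ge2$ arcs of the
circle contains the result, again at cost $\log U$. Examples are a single
binary digit at any fixed position and the quantizers of \cite{Bouf}. The
dependence on $\ell$ survives in this model, with a logarithmic loss.

\begin{thm}\label{wild}
Assume \eqref{standing}, and suppose that quantized measurements of total
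cost $B$ determine the support of every $x\in\X$.
\begin{enumerate}
\item If each quantizer is a threshold quantizer or is periodic, then
$B=\Omega(\min\{k\ell/\log k,\,M\})$.
\item There is a number $\ell_0(n,k)$ such that, for $\ell\ge\ell_0$, we
have $B>10^{-4}M$ even if the $i$th quantizer is an arbitrary function
with $U_i\ge2$ values.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Assume that $m\le B\le10^{-4}M$, so that $h\le k/2$ in
Corollary~\ref{single}.

For part 1, follow the proof of Lemma~\ref{key} with $D=\emptyset$ and
$C\subset\G$ of size $k-h$. Consider a periodic row with period $\Pi_i$
and $\sigma_i>0$. Modulo $\Pi_i$, the values $a_i\cdot v$ lie in an arc of
length $\pi_i:=\min\{\Pi_i,R\sigma_i\}$. Cut this arc into $8mU_i$ equal
parts. If the pigeonhole step produces $z$, then $a_i\cdot z$ is within
$\pi_i/(8mU_i)$ of a multiple of $\Pi_i$. So the inputs whose output
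changes when $a_i\cdot z$ is added have measure at most $\pi_i/(8m)$ in
each period.

Choose $x$ at random as in Proposition~\ref{cross}. Given all its entries
except one that attains $\sigma_i(E)$, the value $a_i\cdot x$ is uniform
on an interval of length $\Lambda\ge R\sigma_i/2$. The output therefore
changes with probability at most
\[
\Big(\frac1{\Pi_i}+\frac1\Lambda\Big)\frac{\pi_i}{8m}\le\frac3{8m}.
\]
A threshold row changes with probability at most $1/(2m)$, so we reach the
same contradiction as before. There are now at most $2^B(8m)^m$ choices of
parts, and hence
\[
B+m\log(8m)\ge(k-h)(\ell-5\log k).
\]
Part 1 follows from \eqref{trivial} and $m\le k^3$.

For part 2 we use Ramsey theory, as Chandra, Furst and Lipton did for
multiparty protocols \cite{CFL}. Let $j\in\G$ have a mask $E$ of size at
most $k/2$. For each row $i$ there is a vector $v_i$ supported on $E$ with
$\|v_i\|_\infty\le1$ and $a_i\cdot v_i=a_{ij}$. Put $v_0:=0$, and let
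$\mathbf 1_E$ be the indicator vector of $E$. Color each word
$w\in\{0,\dots,m\}^\nu$ by the quantized measurements of
\[
(\nu+1)\mathbf 1_E+v_{w_1}+\dots+v_{w_\nu}.
\]
At most $2^B$ colors are used. By the Hales--Jewett theorem \cite{HJ}, if
$\nu$ is large enough in terms of $M$, there is a monochromatic
combinatorial line. That is, some $\tau\ge1$ positions can be given any
common letter, with the others held fixed, without changing the color.

We obtain $x$, supported on $E$ with entries in $[1,2\nu+1]$, such that
$x,x+\tau v_1,\dots,x+\tau v_m$ all have the same output. Since
$a_i\cdot(x+\tau e_j)=a_i\cdot(x+\tau v_i)$ for each $i$, the signal
$x+\tau e_j$ has this output too. If $2^\ell\ge2\nu+1$, then $x$ and
$x+\tau e_j$ lie in $\X$ and have different supports, a contradiction.
\end{IEEEproof}

The number $\ell_0$ from this proof is enormous. We do not know whether
the lower bound of Theorem~\ref{order} holds for arbitrary quantizers at
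moderate $\ell$.

\begin{thebibliography}{99}
\bibitem{CRT} E.~Cand\`es, J.~Romberg, and T.~Tao, ``Stable signal
recovery from incomplete and inaccurate measurements,'' \emph{Comm. Pure
Appl. Math.}, vol.~59, 2006.
\bibitem{Donoho} D.~Donoho, ``Compressed sensing,'' \emph{IEEE Trans. Inf.
Theory}, vol.~52, 2006.
\bibitem{AT} M.~Ak\c{c}akaya and V.~Tarokh, ``A frame construction and a
universal distortion bound for sparse representations,'' \emph{IEEE Trans.
Signal Process.}, vol.~56, 2008.
\bibitem{ACS} E.~Ardestanizadeh, M.~Cheraghchi, and A.~Shokrollahi, ``Bit
precision analysis for compressed sensing,'' arXiv:0901.2147, 2009.
\bibitem{BJKS} P.~Boufounos, L.~Jacques, F.~Krahmer, and R.~Saab,
``Quantization and compressive sensing,'' arXiv:1405.1194, 2014.
\bibitem{SHOFA} M.~Bakshi, S.~Jaggi, S.~Cai, and M.~Chen, ``SHO-FA: Robust
compressive sensing with order-optimal complexity, measurements, and
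bits,'' arXiv:1207.2335, 2012.
\bibitem{ABK} J.~Acharya, A.~Bhattacharyya, and P.~Kamath, ``Improved
bounds for universal one-bit compressive sensing,'' in \emph{Proc. IEEE
ISIT}, 2017.
\bibitem{BBCS} S.~Bansal, A.~Bhattacharyya, A.~Chaturvedi, and
J.~Scarlett, ``Universal 1-bit compressive sensing for bounded dynamic
range signals,'' arXiv:2202.10611, 2022.
\bibitem{Cher} M.~Cheraghchi, ``Noise-resilient group testing: Limitations
and constructions,'' in \emph{Proc. FCT}, 2009.
\bibitem{INR} P.~Indyk, H.~Ngo, and A.~Rudra, ``Efficiently decodable
non-adaptive group testing,'' in \emph{Proc. SODA}, 2010.
\bibitem{MMP} N.~Matsumoto, A.~Mazumdar, and S.~Pal, ``Improved support
recovery in universal 1-bit compressed sensing,'' \emph{IEEE Trans. Inf.
Theory}, vol.~70, 2024.
\bibitem{DR} A.~D'yachkov and V.~Rykov, ``Bounds on the length of
disjunctive codes,'' \emph{Probl. Peredachi Inf.}, vol.~18, 1982.
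\bibitem{Furedi} Z.~F\"uredi, ``On $r$-cover-free families,'' \emph{J.
Combin. Theory Ser. A}, vol.~73, 1996.
\bibitem{FGM} L.~Flodin, V.~Gandikota, and A.~Mazumdar, ``Superset
technique for approximate recovery in one-bit compressed sensing,'' in
\emph{Proc. NeurIPS}, 2019.
\bibitem{KS} W.~Kautz and R.~Singleton, ``Nonrandom binary superimposed
codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~10, 1964.
\bibitem{Kierstead} H.~Kierstead, ``On the order dimension of 1-sets
versus $k$-sets,'' \emph{J. Combin. Theory Ser. A}, vol.~73, 1996.
\bibitem{Bouf} P.~Boufounos, ``Universal rate-efficient scalar
quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{CFL} A.~Chandra, M.~Furst, and R.~Lipton, ``Multi-party
protocols,'' in \emph{Proc. STOC}, 1983.
\bibitem{HJ} A.~Hales and R.~Jewett, ``Regularity and positional games,''
\emph{Trans. Amer. Math. Soc.}, vol.~106, 1963.
\end{thebibliography}

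\end{document}
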